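# Termination and Iteration Complexity of the Primal-Proximal Heuristic in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-proximal heuristic looks for a solution of a discrete problem by solving a sequence of Lagrangian relaxations, each with a quadratic term centered at the previous answer. Daniilidis and Lemaréchal proved that its iterates have a cluster point, and left termination unresolved. We show that it always stops, however ties are broken, and we count its iterations.

Suppose that $m$ constraints are dualized and that the relaxations are solved to basic solutions, which is automatic for generic costs. On a set of $K$ points, the worst case is $\Theta(K^{m+1})$ iterations for fixed $m$. On a subset of $\{0,1\}^n$ with arbitrary costs, it is $O(n^3\log n)$ for $m=1$, but exponential for $m=2$. For 0-1 linear programs with all constraints dualized and $2\le m\le n$, it lies between $\frac1{16}(n/m)^{\lfloor m/2\rfloor}$ and $4n\binom{n+m}{m}^2$. The upper bounds do not depend on the costs, the constraint coefficients or the proximal parameter.

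**Key words.** Proximal algorithm, Lagrangian relaxation, finite termination, iteration complexity

**Subject Classification** 90C26, 49M27, 90C60

## 1. Introduction and Motivation

Lagrangian relaxation of a discrete problem yields a lower bound and a relaxed solution, which is usually infeasible. One way to repair that solution is to penalize the distance to it, solve the relaxation again, and repeat. The idea goes back to Bertsekas [4] and has been used for unit commitment [6]. Daniilidis and Lemaréchal [5] analyzed it for the problem

$$\min g(x),\qquad x\in F:=\{x\in Z: Ax\ge c\in\mathbb R^m\}, \tag{1.1}$$

where $Z\subset\mathbb R^n$ is finite. We assume $F\neq\emptyset$. Our purpose is to replace their asymptotic convergence theorem by finite termination with explicit iteration counts.

### 1.1. The General Idea: a Sequence of Master Problems

For $r>0$, let $\varphi_r(y):=\min_{x\in F}\{g(x)+r\|x-y\|^2\}$. Dualizing $Ax\ge c$ gives the lower estimate

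$$\tilde\varphi_r(y):=\max_{\lambda\ge0}\ \min_{z\in Z}\ \{g(z)+r\|z-y\|^2+\lambda^\top(c-Az)\}.$$

Let $g_r^{**}$ be the convex hull of the function equal to $g+r\|\cdot\|^2$ on $Z$ and to $+\infty$ elsewhere, and put $\gamma_r:=g_r^{**}-r\|\cdot\|^2$. By [5, Lemma 3.4],

$$\tilde\varphi_r(y)=\min\{\gamma_r(x)+r\|x-y\|^2:\ x\in\operatorname{co}Z,\ Ax\ge c\}. \tag{1.2}$$

A *black box* is any procedure returning a minimizer of (1.2). Its choice among several minimizers is unrestricted and may depend on the past. A *relaxed solution* is a minimizer of (1.2) with $r=0$.

**Algorithm 1.1** ([5, Algorithm 3.13]). *Choose $r>0$ and $y_1\in\mathbb R^n$. For $k=1,2,\dots$, let $y_{k+1}$ be the answer of the black box at $y_k$, and stop if $y_{k+1}=y_k$.*

We denote by $N$ the number of calls to the black box; a priori $N$ may be infinite.

The result to be improved is [5, Theorem 3.14]. It states that $(y_k)$ has a cluster point. It adds that, if $r$ is at least a threshold $\bar r_g$ ensuring $\gamma_r=g$ on $Z$, every cluster point in $Z$ is feasible and locally minimizes $\varphi_{r'}$ for all $r'>r$. The discussion following that theorem notes that the algorithm would stop if its answers came from extreme points, a property which dual solvers do not guarantee.

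We work with the Dantzig–Wolfe form of (1.2). Write

$$Z=Z_1\times\dots\times Z_p,\qquad g(x)=\sum_i g_i(x^i),\qquad K:=\sum_i|Z_i|.$$

Superscripts denote blocks or coordinates. The choice $p=1$ is always allowed, so this is no restriction.

Let $\alpha=(\alpha_{iz})$ consist of one probability vector on each $Z_i$, and define its mean $x(\alpha)$ by $x(\alpha)^i:=\sum_z\alpha_{iz}z$. Let $\Lambda$ be the polytope of those $\alpha$ with $Ax(\alpha)\ge c$. Set

$$\ell_y(\alpha):=\sum_{i,z}\alpha_{iz}\big[g_i(z)+r\|z-y^i\|^2\big],\qquad \Phi(\alpha):=\ell_{x(\alpha)}(\alpha).$$

Expanding the squares around the mean gives

$$\ell_y(\alpha)=\Phi(\alpha)+r\|x(\alpha)-y\|^2. \tag{1.3}$$

The definition of the convex hull gives $\gamma_r(x)=\min\{\Phi(\alpha):x(\alpha)=x\}$. Hence the minimizers of (1.2) are exactly the points $x(\alpha)$ with $\alpha$ optimal in the linear *master problem*

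$$\tilde\varphi_r(y)=\min_{\alpha\in\Lambda}\ell_y(\alpha). \tag{1.4}$$

With slacks, (1.4) has $K+m$ nonnegative variables and $p+m$ independent equations. The *support* of $\alpha$ is its set of positive variables, slacks included.

A black box is *basic* if each answer is $x(\alpha)$ for an optimal vertex $\alpha$ of $\Lambda$. Column generation with the simplex method has this property. Any other optimal $\alpha$ can be turned into an optimal vertex by the usual support reduction.

### 1.2. Content of the paper

We prove in §2 that Algorithm 1.1 stops for every black box, and we find the exact order of its worst case for basic ones. Section 3 gives polynomial bounds under structural assumptions. Section 4 shows how these bounds break down when constraints are added. The table collects the main estimates of the worst-case value of $N$.

| Instances | Upper bound | Lower bound | Theorems |
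|---|---|---|---|
| any finite $Z$ | $2^{K+m+1}$ | $2^{(K+m+1)/7}$ if $K=6(m+1)$ | 2.1, 2.4 |
| $p=1$, at most $K$ points | $1+\binom{K+m}{m+1}$ † | $\lfloor K/(3m+3)\rfloor^{m+1}$ | 2.4 |
| $Z\subset\{0,1\}^n$, $m=1$ | $O(n^3\log n)$ † | | 3.3 |
| $Z\subset\{0,1\}^n$, $m=2$ | | $2^{n-7}$ | 4.2 |
| $Z=\{0,1\}^n$, $g$ linear, $p=n$, $2\le m\le n$ | $4n\binom{n+m}{m}^2$ † | $\frac1{16}(n/m)^{\lfloor m/2\rfloor}$ | 3.4, 4.3 |

† The black box is assumed basic. All other entries hold for every black box.

Algorithm 1.1 is an instance of the DC algorithm, and is closely related to the unit-step Frank–Wolfe method. Finite convergence of these methods on polyhedral problems is classical when solutions are selected from a finite set, such as the vertices [11, 12]. For norm maximization on a polytope it is stated in [7], with an argument through the vertices. Without a selection rule, Łojasiewicz inequalities give convergence of the whole sequence [1, 10]. Worst-case analyses such as [8] concern approximate stationarity. We know of no earlier strongly polynomial bound on the number of steps until Algorithm 1.1 stops.

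We borrow three ideas. The counter of §2.2 is in the tradition of [9], and its reset mechanism is similar in spirit to that of [14]. Lemma 3.1 is due to Goemans and was used by Radzik [13] to analyze Newton's method. Section 4 relies on small extended formulations of a parabola. Bach, Disser, Huiberts and Mosis [2] built one with $(n/d)^{d/2}$ vertices in dimension $d$, to obtain an exponential lower bound for the active-set method; the underlying folding idea appears in [3]. Their method moves along edges, whereas Algorithm 1.1 solves a whole linear program at each step and penalizes every coordinate.

### 1.3. General Properties of the Iterates

For each $k$, fix a solution $\alpha_{k+1}$ of (1.4) at $y_k$ with $x(\alpha_{k+1})=y_{k+1}$. We take a vertex when the black box is basic.

**Lemma 1.2.** *The following hold for every black box.*

*(i) For $2\le k\le N$,*
$$\Phi(\alpha_{k+1})+r\|y_{k+1}-y_k\|^2=\tilde\varphi_r(y_k)\le\Phi(\alpha_k).$$
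*In particular, $\Phi(\alpha_k)$ is strictly decreasing over $2\le k\le N$.*

*(ii) For $1\le k<l\le N$,*
$$\sum_{j=k}^{l-1}\|y_{j+1}-y_j\|^2\le\|y_l-y_k\|^2. \tag{1.5}$$
*In particular, the iterates $y_k$, $k\le N$, are distinct.*

*Proof.* (i) Apply (1.3) to $\ell_{y_k}(\alpha_{k+1})\le\ell_{y_k}(\alpha_k)$.

(ii) Comparing $\alpha_{k+1}$ with $\alpha_l$ instead gives
$$\Phi(\alpha_{k+1})+r\|y_{k+1}-y_k\|^2\le\Phi(\alpha_l)+r\|y_l-y_k\|^2.$$
By (i), $\Phi(\alpha_{k+1})-\Phi(\alpha_l)\ge r\sum_{j=k+1}^{l-1}\|y_{j+1}-y_j\|^2$. Combine the two inequalities and divide by $r$. □

Neither $g$ nor $r$ appears in (1.5), and the inequality can be applied at any scale. It is the source of the bounds in §3.

## 2. Arbitrary Finite Sets

### 2.1. Termination

A general black box has a continuum of possible answers, so strict descent alone does not force the algorithm to stop. We show that the supports cannot keep returning.

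**Theorem 2.1.** *For every $r>0$, every $y_1$ and every black box, Algorithm 1.1 stops, with $N<2^{K+m+1}$.*

*If the last point $y^*:=y_N$ lies in $Z$ and $\gamma_r(y^*)=g(y^*)$, then $y^*\in F$, and $y^*$ is a strict local minimum of $\varphi_{r'}$ for every $r'>r$.*

*Proof.* Suppose that $\alpha_j$ and $\alpha_l$ have the same support, with $2\le j<l\le N$. The point $\alpha_l$ solves (1.4) at $y_{l-1}$. By complementary slackness, so does $\alpha_j$. Then (1.3) and Lemma 1.2(i) give
$$\Phi(\alpha_j)\le\ell_{y_{l-1}}(\alpha_j)=\tilde\varphi_r(y_{l-1})\le\Phi(\alpha_{l-1}).$$
Since $l-1\ge j$, strict decrease forces $l-1=j$. Thus each support occurs at most twice. There are at most $2^{K+m}-1$ supports, which proves the bound.

Now let $y^*$ be as stated. It solves (1.2) at $y=y^*$, so $Ay^*\ge c$ and
$$g(y^*)=\tilde\varphi_r(y^*)\le g(x)+r\|x-y^*\|^2\qquad\text{for all }x\in F.$$
For $x\ne y^*$, the inequality becomes strict when $r$ is replaced by $r'$. As $F$ is finite, $\varphi_{r'}(y)=g(y^*)+r'\|y-y^*\|^2$ for $y$ near $y^*$. □

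The equality $\gamma_r=g$ holds on $Z$ when $r\ge\bar r_g$, so Theorem 2.1 contains [5, Theorem 3.14].

**Remark 2.2.** Fix $Z,A,c,r$ and $y_1$. For a given $y$ and two distinct vertices $\alpha,\beta$ of $\Lambda$, the equation $\ell_y(\alpha)=\ell_y(\beta)$ defines a hyperplane in the space of costs $(g_i(z))\in\mathbb R^K$. Let $y$ range over $y_1$ and the means of the vertices. For costs outside these finitely many hyperplanes, every master problem along the run has a unique solution. All black boxes then behave as basic ones. Moreover $\tilde\varphi_r(y)=\tilde\varphi_r(y^*)+r\|y-y^*\|^2$ near $y^*$, so $y^*$ is a local minimum of $\tilde\varphi_r$.

This last conclusion can fail with ties. For $Z=\{0,1\}$, $g=0$ and $m=0$, the algorithm may stop at $1/2$, a local maximum of $\tilde\varphi_r$. □

### 2.2. The Exact Order for Basic Black Boxes

For fixed $m$ and $p=1$, the polytope $\Lambda$ has $O(K^{m+1})$ vertices. We now make the algorithm visit that many, up to a constant factor.

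Fix an integer $q\ge0$ and let $J:=\{0,\dots,3q\}$. A *counter of depth $L$* consists of vectors $v_s(j)$ in some Euclidean space and numbers $\psi_s(j)$, for $1\le s\le L$ and $j\in J$. For a *state* $u\in J^L$, put
$$v(u):=\sum_s v_s(u^s),\qquad \psi(u):=\sum_s\psi_s(u^s).$$
We write $u\to u'$ if $u'$ is the unique maximizer of $v(u)^\top v(\cdot)-\psi(\cdot)$ over $J^L$.

**Lemma 2.3.** *For each $L\ge0$, there is a counter of depth $L$ with linearly independent vectors, having a chain $u_1\to\dots\to u_T\to u_T$ of $T\ge(q+1)^L$ distinct states.*

*Proof.* For $L=0$ there is a single state. Given a counter with a chain from $a=u_1$ to $b=u_T$, we add a digit which makes it run $q+1$ times.

Let $H(u,u')$ be the number of digits in which two states differ. By linear independence, there are vectors $w_1,w_2$ with
$$w_1^\top v(u)=-H(u,b),\qquad w_2^\top v(u)=-C\,H(u,a)\qquad\text{for all }u.$$
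Take $C$ so large that $a$ is the unique maximizer of $(v(b)+w_2)^\top v(\cdot)-\psi(\cdot)$. Put $w_0:=0$ and $w(j):=w_{j\bmod3}$. Choose $\Theta\ge1$ larger than all the numbers $|(v(u)+w(j))^\top(w(i+1)-w(i))|$, and choose $M$ with $M^2>2\Theta$.

Append a zero coordinate to the old vectors. Give the new digit the vectors $(w(j),Mj)$ and the numbers $\chi(j)$ defined by $\chi(0)=0$ and
$$\chi(i+1)-\chi(i)=M^2i-\theta_i,\qquad \theta_i:=\begin{cases}1/2&\text{if }3\mid i,\\ \Theta&\text{otherwise.}\end{cases}$$
From the state $(u,j)$, the score of $(u',j')$ is
$$\big[(v(u)+w(j))^\top v(u')-\psi(u')\big]+\big[(v(u)+w(j))^\top w(j')+M^2jj'-\chi(j')\big].$$
The two brackets are maximized separately.

When $j'$ passes from $i$ to $i+1$, the second bracket changes by
$$M^2(j-i)+(v(u)+w(j))^\top(w(i+1)-w(i))+\theta_i.$$
For $i\ne j$, this has the sign of $j-i$. For $i=j$, it is positive if $3\nmid j$, and equals $\frac12-H(u,b)$ if $3\mid j$. Hence the unique best $j'$ is $j+1$ if $j<3q$ and either $3\nmid j$ or $u=b$. Otherwise it is $j$.

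The first bracket reproduces the old transitions when $3\mid j$. For $u=b$, it selects $b$ if $j\equiv1$ and $a$ if $j\equiv2\pmod 3$. We obtain the chain
$$(a,0)\to\dots\to(b,0)\to(b,1)\to(b,2)\to(a,3)\to\dots\to(b,3q)\to(b,3q),$$
which has $(q+1)T+2q$ distinct states.

Finally, give each vector a small nonzero entry in a new coordinate of its own. This restores linear independence and preserves the finitely many strict inequalities defining the chain. □

**Theorem 2.4.** *Let $p=1$ and $|Z|\le K$. A basic black box gives $N\le1+\binom{K+m}{m+1}$. Conversely, if $K\ge3m+3$, there are an instance and a starting point for which every master problem along the run has a unique solution and*
$$N\ge\Big\lfloor\frac{K}{3m+3}\Big\rfloor^{m+1}.$$
*For fixed $m$ and unrestricted dimension $n$, the worst case over basic black boxes is therefore $\Theta(K^{m+1})$.*

*Proof.* The vertices $\alpha_2,\dots,\alpha_N$ are distinct, and there are at most $\binom{K+m}{m+1}$ bases. This gives the upper bound.

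For the lower bound, apply Lemma 2.3 with $L=m+1$ and $q+1=\lfloor K/(3L)\rfloor$. Let $e_s$ be the unit vectors of $\mathbb R^L$ and $e$ their sum. The set $Z$ consists of the points
$$z_{sj}:=(Lv_s(j),e_s)\qquad\text{and}\qquad z_0:=(0,e/L),$$
so $|Z|=L(3q+1)+1\le K$. The $m$ constraints require the first $m$ of the last $L$ coordinates to be at least $1/L$. Thus $z_0\in F$.

Take $r=1/2$, and define $g$ by
$$g(z_{sj})+\tfrac12\|z_{sj}\|^2=L\psi_s(j)+C_s,\qquad g(z_0)+\tfrac12\|z_0\|^2=C_0,$$
where $C_1=\dots=C_m$ and $C_L=0$. At $y=(v(u),e/L)$, up to a common constant, the cost of $z_0$ in (1.4) is $C_0$, and that of $z_{sj}$ is
$$C_s-L\big[v(u)^\top v_s(j)-\psi_s(j)\big].$$

Choose $C_1,\dots,C_m$ large, and then $C_0$ much larger, uniformly over the finitely many states $u$. An optimal $\alpha$ puts no weight on $z_0$, since that weight could be spread equally over the $L$ groups $\{z_{sj}\}_j$. It puts weight exactly $1/L$ on each group, since an excess in a group $s\le m$ could be moved to group $L$. Within each group, it uses only the cheapest points.

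So if $u\to u'$, the solution is unique and its mean is $(v(u'),e/L)$. The map $v$ is injective on states. Starting from $(v(u_1),e/L)$ therefore gives $N=T$. □

## 3. Structured Sets: Polynomial Bounds

The size of $Z$ is usually exponential in $n$, and Theorem 2.4 is then of little use. This section gives two situations with far smaller bounds. The black box is basic throughout.

### 3.1. One Dualized Constraint

Let $Z\subset\{0,\dots,U\}^n$ be arbitrary, with $U\ge1$, and let the only dualized constraint be $a^\top x\ge c$. The data $a$, $c$ and $g$ are arbitrary real numbers.

Steps can be arbitrarily short here. We will see that short steps occur only near a few centers, and only at a few scales around each center. The scales are controlled by Goemans' lemma (see [13]), whose proof we include.

**Lemma 3.1.** *Let $d_1,\dots,d_\nu\in\{-U,\dots,U\}^n$ satisfy $a^\top d_j\ge2a^\top d_{j+1}>0$ for $j<\nu$. Then $\nu\le1+(n+1)\log_2(3nU)$.*

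*Proof.* Let $\nu\ge2$. After changing signs of coordinates and scaling, we may assume $a\ge0$ and $a^\top d_\nu=1$. The polyhedron
$$\{w\ge0:\ d_\nu^\top w=1,\ (d_j-2d_{j+1})^\top w\ge0\text{ for }j<\nu\}$$
is then nonempty, so it has a vertex $w$. Cramer's rule gives $\|w\|_\infty\le n!\,(3U)^n$. Hence $2^{\nu-1}\le d_1^\top w\le(3nU)^{n+1}$. □

A vertex of $\Lambda$ has at most $p+1$ positive variables, and their columns are independent. Each iterate $y=y_k$ with $k\ge2$ is therefore of one of two kinds.

- Every block has one positive weight. Then $y\in Z$, and we call $y$ *pure*.
- One block has two positive weights and the slack is zero. Then
$$y=z+td,\qquad z,\ z+d\in Z,\qquad 0<t<1,\qquad a^\top y=c,\qquad a^\top d\ne0. \tag{3.1}$$

In the second case, let $t_0$ be a fraction nearest to $t$ among those with denominator at most $2U^2$. Define the *center* $h:=z+t_0d$ and the *scale* $\tau:=|t-t_0|$. For a pure iterate, put $h:=y$ and $\tau:=0$. In both cases $\tau\le1$ and $\|y-h\|_\infty\le U\tau$.

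**Lemma 3.2.** *Let $y\ne\bar y$ be iterates of index at least 2, and let $\tau$ be the scale of $y$. Then $\|y-\bar y\|_\infty\ge\tau/(2U)$.*

*Proof.* Assume $\tau>0$, so that (3.1) holds. By the definition of $\tau$,
$$\operatorname{dist}(t\Delta,\mathbb Z)\ge\tau\qquad\text{for every integer }\Delta\text{ with }1\le|\Delta|\le2U^2. \tag{3.2}$$
If $\bar y$ is pure, apply (3.2) to a nonzero coordinate of $d$.

Otherwise write $\bar y=\bar z+\bar t\bar d$ as in (3.1). Since $a^\top(y-\bar y)=0$ and $a^\top\bar d\ne0$, the vector $y-\bar y$ is not a multiple of $\bar d$. Hence some linear form $\omega(x):=\bar d^jx^i-\bar d^ix^j$ does not vanish on it. As $\omega(\bar d)=0$,
$$\omega(y-\bar y)=\omega(z-\bar z)+t\,\omega(d),$$
where $\omega(z-\bar z)$ and $\omega(d)$ are integers and $|\omega(d)|\le2U^2$.

If $\omega(d)=0$, the left side is a nonzero integer. If not, (3.2) applies. Either way, $\tau\le|\omega(y-\bar y)|\le2U\|y-\bar y\|_\infty$. □

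**Theorem 3.3.** *Let $m=1$ and $Z\subset\{0,\dots,U\}^n$. For all $g,a,c,r,y_1$ and every basic black box,*
$$N=O\big(U^{18}n^3\log(3nU)\big),$$
*with an absolute constant. In particular, $N=O(n^3\log n)$ on every subset of $\{0,1\}^n$.*

*Proof.* Let $h_k$ and $\tau_k$ be the center and the scale of $y_k$, for $2\le k\le N$. We count in three stages.

(a) *There are at most $1+400nU^{14}$ centers.* Suppose $h_{k+1}\ne h_k$, and put $\rho:=\|y_{k+1}-y_k\|_\infty$. The coordinates of centers have denominators at most $2U^2$, so $\|h_{k+1}-h_k\|_\infty\ge1/(4U^4)$. Lemma 3.2 gives $\tau_k,\tau_{k+1}\le2U\rho$. Therefore
$$\frac1{4U^4}\le\rho+U(\tau_k+\tau_{k+1})\le5U^2\rho,$$
that is, $\rho\ge1/(20U^6)$. By (1.5), the squared steps from $y_2$ to $y_N$ add up to at most $nU^2$. So the center changes at most $400nU^{14}$ times.

(b) *For a given center $h$, the positive scales meet at most $2+2(n+1)\log_2(3nU)$ of the intervals $(2^{-j-1},2^{-j}]$.* By (3.1), such a scale has the form
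$$\tau=\frac{|c-a^\top h|}{|a^\top d|},$$
and the numerator depends only on $h$. Order the intervals that are met, and pick a scale in every second one. Consecutive values of $|a^\top d|$ then differ by a factor of at least 2. Lemma 3.1 applies after replacing some vectors $d$ by $-d$.

(c) *At most $1+64nU^4$ iterates have a given center and a scale in a given interval $(s/2,s]$.* Let their indices be $k_1<\dots<k_\nu$. By Lemma 3.2, the step leaving each of the first $\nu-1$ has length at least $s/(4U)$. Apply (1.5) between $k_1$ and $k_\nu$:
$$(\nu-1)\frac{s^2}{16U^2}\le\|y_{k_\nu}-y_{k_1}\|^2\le n(2Us)^2.$$

Each center also has at most one iterate of scale zero, namely the center itself. Multiplying the three counts proves the theorem. □

### 3.2. Separable Problems

We now allow any $m$, and use the block structure instead. Assume $|Z|\ge2$ and $|Z_i|\le\kappa+1$ for all $i$. Let $D$ be the diameter of $Z$, and let $\sigma$ be the least distance between two distinct points of the same block.

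**Theorem 3.4.** *Put $V:=\kappa^m\binom{p\kappa+m}{m}$. For all separable costs, all $A,c,r,y_1$ and every basic black box,*
$$N\le2+V+\frac{D^2}{\sigma^2}V^2.$$
*In particular, $N\le4n\binom{n+m}{m}^2$ when $Z=\{0,1\}^n$, $g$ is linear and $p=n$.*

*Proof.* Call a block *pure* in $\alpha$ if it has a single positive weight. Say that $\alpha$ *agrees* with $z\in Z$ if each pure block $i$ has its weight on $z^i$.

We first show that at most $V$ vertices agree with a given $z$. Extend the support of such a vertex to a basis. The basis has $p+m$ variables, at least one in each block. Fix an order on each $Z_i$, mark the first basic variable of each block, and let $E$ be the set of the $m$ unmarked basic variables.

The set $E$ contains no first point of a block, so there are at most $\binom{p\kappa+m}{m}$ choices for it. A block not met by $E$ is pure, and its marked variable is determined by $z$. In each of the at most $m$ other blocks, there are at most $\kappa$ choices for the marked variable. This proves the claim.

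Now take $V+1$ consecutive vertices among $\alpha_2,\dots,\alpha_N$. They are distinct, so they do not all agree with one $z$. Hence some block is pure in two of them, at different points. The corresponding $V$ steps have total length at least $\sigma$, so their squares add up to at least $\sigma^2/V$.

The run from $y_2$ to $y_N$ contains $\lfloor(N-2)/V\rfloor$ disjoint groups of $V$ steps. By (1.5),
$$\Big\lfloor\frac{N-2}{V}\Big\rfloor\frac{\sigma^2}{V}\le D^2,$$
which gives the bound. For the cube, take $p=n$, $\kappa=\sigma=1$ and $D^2=n$. □

Thus, for fixed $m$, the number of iterations is polynomial in the number of blocks, their size and the ratio $D/\sigma$.

## 4. Case of 0-1 Variables: Slow Runs

In this section the black box is arbitrary, and the algorithm starts from a relaxed solution, as it would in practice. We take $r=1$; multiplying $g$ by $r$ gives instances for any other value.

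### 4.1. Sliding along a Parabola

We single out one variable $t$ and make the cost of the other variables imitate $t^2$. The constraints keep those variables so small that their proximal terms are negligible.

Let $Q\ge1$ and $Z=\{0,1\}\times Z'$, with $Z'\subset\{0,1\}^{n-1}$. Write $x=(t,x')$, and let
$$g(t,x')=(6/Q-1)\,t+g'(x'). \tag{4.1}$$
For $\alpha\in\Lambda$, let $C(\alpha)$ be the mean of $g'$. The vector of ones is denoted by $e$.

**Lemma 4.1.** *Assume that:*

*(a) every $\alpha\in\Lambda$, with mean $(t,x')$, satisfies $e^\top x'\le Q^{-2}$ and $C(\alpha)\ge t^2-Q^{-2}$;*

*(b) every $t\in[0,1]$ is the first coordinate of the mean of some $\alpha\in\Lambda$ with $C(\alpha)\le t^2+Q^{-2}$.*

*Then $N\ge Q/16$ whenever $y_1$ is a relaxed solution.*

*Proof.* We may assume $Q>16$. Let $y=(y^1,y')\in[0,1]^n$ and $\bar t:=y^1-3/Q$. For a 0-1 point $z$, we have $\|z-y\|^2=\|y\|^2+(e-2y)^\top z$. Hence
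$$\ell_y(\alpha)=\|y\|^2-2\bar t\,t+C(\alpha)+(e-2y')^\top x'.$$
By (a), the last term is at most $Q^{-2}$ in absolute value.

Suppose $\bar t\ge0$, and compare an optimal $\alpha$ with the one given by (b) for $\bar t$:
$$t^2-2\bar t\,t-2Q^{-2}\le-\bar t^{\,2}+2Q^{-2}.$$
Thus $|t-\bar t|\le2/Q$. So, as long as the first coordinate is at least $3/Q$, a step decreases it by an amount between $1/Q$ and $5/Q$. In particular the algorithm does not stop.

The function $\|z-e/2\|^2$ is constant on 0-1 points, so the relaxed solutions are the answers at $y_0:=e/2$. Starting from $1/2$, the first coordinate must fall below $3/Q$ within $N$ steps. Therefore $N>(Q-6)/10\ge Q/16$. □

### 4.2. Two Dualized Constraints

The next result shows that Theorem 3.3 does not extend to $m=2$, even when the Lagrangian subproblem is easy.

**Theorem 4.2.** *For each $n\ge3$, there is an instance with $Z\subset\{0,1\}^n$, $m=2$, a convex quadratic $g$ and rational data of polynomial size, such that $N\ge2^{n-7}$ from every relaxed solution and for every black box. For $y\in[0,1]^n$, its Lagrangian subproblem is solvable in polynomial time.*

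*Proof.* Let
$$Z':=\{(s,d)\in\{0,1\}\times\{0,1\}^{n-2}:\ d^i\le s\text{ for all }i\},$$
and put
$$J(d):=\sum_i2^{i-1}d^i,\qquad Q:=2^{n-2}-1,\qquad \eta:=\frac1{nQ^2}.$$
Use (4.1) with $g':=nJ^2$, and dualize the constraints
$$s\le\eta,\qquad J(d)\ge Q\eta\,t.$$
The origin is feasible.

View $\alpha\in\Lambda$ as a probability distribution, with mean $(t,x')$. The event $s=1$ has probability at most $\eta$, and $d=0$ outside it. Hence $e^\top x'\le(n-1)\eta\le Q^{-2}$. The Cauchy–Schwarz inequality gives
$$C(\alpha)=n\,\mathbb EJ^2\ge\frac n\eta(\mathbb EJ)^2\ge t^2.$$
This is (a).

For (b), give $s=1$ probability $\eta$. Conditionally on this event, let $J$ have mean $Qt$ and be supported on two consecutive integers of $\{0,\dots,Q\}$. Then $C\le n\eta(Q^2t^2+\frac14)\le t^2+Q^{-2}$. Lemma 4.1 yields $N\ge Q/16\ge2^{n-7}$.

In the Lagrangian subproblem, $t$ is optimized separately, and $s=0$ forces $d=0$. For $s=1$, we minimize $nJ^2-\lambda^{(2)}J$, with $\lambda^{(2)}$ the second multiplier, plus a proximal term which varies by at most $n-2$. Let $J_0\in\{0,\dots,Q\}$ be nearest to $\lambda^{(2)}/(2n)$. Moving two or more units from $J_0$ raises the first expression by at least $2n$. So only three values of $J$ need to be tested. □

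### 4.3. Linear Programs

Finally we show that the exponent in Theorem 3.4 must grow linearly with $m$. The construction below is a variant of the parabola of [2], with few rows and a short proof by variances.

**Theorem 4.3.** *For $2\le m\le n$, there is an instance with $Z=\{0,1\}^n$, linear $g$, $m$ constraints and rational data of polynomial size, such that*
$$N\ge\frac1{16}\Big(\frac nm\Big)^{\lfloor m/2\rfloor}$$
*from every relaxed solution and for every black box.*

*Proof.* Put
$$L:=\lfloor m/2\rfloor,\qquad q:=\lfloor(n-1)/L\rfloor,\qquad Q:=q^L,\qquad \eta:=\frac1{LQ^2}.$$
Note that $q\ge n/L-1\ge n/m$. We use $1+qL$ variables and $2L$ constraints. Any remaining variables get zero costs and zero columns, so they do not interact with the others. A remaining constraint is $0\ge0$.

Besides $t$, the variables are $x_{sj}$ for $1\le s\le L$ and $1\le j\le q$. Define the linear expressions
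$$\xi_{sj}:=x_{sj}/\eta,\qquad \beta_1:=t,\qquad \beta_{s+1}:=\sum_{j\text{ odd}}\xi_{sj}.$$
The constraints are
$$\sum_j\xi_{sj}\le1,\qquad \sum_jj\,\xi_{sj}\ge q\beta_s\qquad(1\le s\le L),$$
and the origin satisfies them. The cost is (4.1) with
$$g':=\sum_{s=1}^Lq^{-2s}\Big(\sum_jj^2\xi_{sj}-\beta_{s+1}\Big).$$
Since $g'$ is linear, $C(\alpha)$ is its value at the mean of $\alpha$. So it suffices to study points of $[0,1]^{1+qL}$ satisfying the constraints. Such points have $e^\top x'\le L\eta=Q^{-2}$.

Fix $s$. Let the random variable $J$ take the value $j$ with probability $\xi_{sj}$, and the value $0$ with the remaining probability. It is odd with probability $\beta_{s+1}$. If $J'$ is an independent copy, then
$$\operatorname{Var}J=\tfrac12\mathbb E(J-J')^2\ge\tfrac12\,\mathbb P(J-J'\text{ is odd})=\beta_{s+1}(1-\beta_{s+1}).$$
Together with $\mathbb EJ\ge q\beta_s\ge0$, this gives
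$$\sum_jj^2\xi_{sj}-\beta_{s+1}\ge q^2\beta_s^2-\beta_{s+1}^2. \tag{4.2}$$
Multiply by $q^{-2s}$ and sum over $s$. The right side telescopes, and
$$C\ge t^2-Q^{-2}\beta_{L+1}^2\ge t^2-Q^{-2}.$$
This is (a).

Equality holds in (4.2) when $J$ has mean $q\beta_s$ and is supported on two consecutive integers. Given $t\in[0,1]$, we can make this choice successively for $s=1,\dots,L$, because each $\beta_s$ lies in $[0,1]$. It gives $C\le t^2$, hence (b). Lemma 4.1 completes the proof. □

**General Conclusion.** The relaxed proximal algorithm of [5] always stops, and its worst-case behavior is governed by the number of dualized constraints. With basic solutions, the worst case on $K$ points is $\Theta(K^{m+1})$ for fixed $m$. On arbitrary 0-1 sets, the iteration count is strongly polynomial for one constraint and can be exponential for two. On 0-1 linear programs, it is strongly polynomial for each fixed $m$, with a degree that must grow linearly in $m$.

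We have not determined that degree exactly: it lies between $\lfloor m/2\rfloor$ and $2m+1$. Nor do we know whether the bounds of §3 survive arbitrary non-basic tie-breaking. Finally, these results concern the length of the run. As already stressed in [5], the last point need not be feasible.
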